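\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\vbl}{\mathsf{vbl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Qc}{\mathcal Q}
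\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\proc}[1]{\textsf{#1}}

\title{Perfect Sampling for (Atomic) Lov\'asz Local Lemma\\ beyond the Quadratic Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a perfect sampler for constraint satisfaction problems (CSPs) under arbitrary product distributions, with expected running time linear in the number of variables. Let $p$ be the violation probability and $\Delta$ the constraint degree. The best previous general condition is $p\Delta^2\lesssim1$ (Liu, Wang, Yin, Zhang, and Zhou, 2026), and no bound in $p$ and $\Delta$ alone can improve its order. Our condition charges each pair of neighboring constraints according to how far their forbidden configurations \emph{agree}. It is never more restrictive by more than a constant factor, and it can be less restrictive by a factor of order $\Delta$. Two special cases follow.
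\begin{itemize}
\item For general CSPs, $p\Delta\Delta_+\lesssim1$ suffices, where $\Delta_+$ counts the neighbors that can be violated together with a given constraint.
\item For atomic CSPs of width $k$, $p(k\Delta+\Delta_+\Delta_1)\lesssim1$ suffices, where $\Delta_1$ counts the neighbors that share a forbidden literal with a given constraint. Both terms are necessary, up to the factor $k$.
\end{itemize}
The main tool is an expansion that decouples variables along a systematic scan. We prove its convergence by a switching lemma.
\end{abstract}

\section{Introduction}

Consider a CSP on $n$ independent random variables. Each constraint is violated with probability at most $p$ and shares variables with at most $\Delta$ constraints, itself included.

\paragraph*{Decision and Search.}
If $\mathrm ep\Delta\le1$, a solution exists by the Lov\'asz local lemma \cite{EL75}, and the Moser--Tardos algorithm finds one \cite{MT10}.

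\paragraph*{Sampling.}
Drawing from the product distribution conditioned on all constraints is harder. It is intractable once $p\Delta^2$ exceeds a constant \cite{BGGGS19,SS14}. A factor of $\Delta$ thus separates search from sampling in the worst case. We ask which pairs of constraints are responsible for this factor, and we give a sampler that pays only for those pairs.

\subsection{Sampling Lov\'asz Local Lemma}

Let $k$ be the largest number of variables in a constraint and $Q$ the largest domain size. A constraint is \emph{atomic} if it forbids a single configuration of its variables. We write $\lesssim$ for inequality up to an absolute constant.

The subject began with Moitra's approximate sampler \cite{Moi19} and the partial rejection sampling of Guo, Jerrum, and Liu \cite{GJL19}. He, Sun, and Wu \cite{HSW21} gave a perfect sampler for atomic CSPs under arbitrary product distributions. It runs in expected time $\poly(k,Q,\Delta)\cdot n\log n$ when $p^\gamma\Delta$ is small. Here $\gamma$ depends on how skewed the distributions are, and it is $0.175$ for uniform ones.

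After progress in \cite{HWY22,WY24}, Liu, Wang, Yin, Zhang, and Zhou \cite{LWYZZ26} reached the optimal exponent. They gave a near-linear time perfect sampler for general CSPs on uniform variables when $4\mathrm ep\Delta^2\le1$. Achlioptas \cite{Ach26} and Jain, Mizgerd, and Pham \cite{JMP26} gave approximate samplers under asymmetric conditions, which involve all constraints within distance two of a given one. Table~\ref{tab} lists these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Instances & Condition & Output\\ \hline
\cite{GJL19} & extremal & $p\Delta\lesssim1$ & perfect\\
\cite{HSW21} & atomic, uniform & $p^{0.175}\Delta\lesssim1$ & perfect\\
\cite{HWY22} & general, uniform & $kQ^2p\Delta^5\lesssim1$ & approximate\\
\cite{WY24} & atomic, uniform & $p\Delta^{2+o_Q(1)}\lesssim1$ & approximate\\
\cite{Ach26,JMP26} & general & $p\cdot|\text{ball of radius two}|\lesssim1$ & approximate\\
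\cite{LWYZZ26} & general, uniform & $4\mathrm ep\Delta^2\le1$ & perfect\\ \hline
Theorem~\ref{thm:general} & general & $p\Delta\Delta_+\lesssim1$ & perfect\\
Theorem~\ref{thm:literal} & atomic & $p(k\Delta+\Delta_+\Delta_1)\lesssim1$ & perfect\\ \hline
\end{tabular}
\caption{Samplers in the local lemma regime. Always $1\le\Delta_+\le\Delta_1\le\Delta$.}\label{tab}
\end{table}

In the hard instances, neighboring constraints share half of their forbidden configuration. The general conditions above treat every neighbor as if it were of this kind. Better bounds are known when \emph{every} pair of neighbors is well behaved. One example is the class of \emph{extremal} instances, where no two neighbors can be violated together \cite{GJL19}. Others are independent sets and colorings of hypergraphs whose edges meet in at most one vertex \cite{HSZ19,FGW22}.

\subsection{Our Results}

We identify an atomic constraint with its forbidden configuration, viewed as a set of \emph{literals} (variable, value). For a set $L$ of literals, $\pi(L)$ is the probability that all of them hold. Let $N(B)$ be the set of constraints that share a variable with $B$. Let $\Delta_+$ be the maximum, over $B$, of the number of $C\in N(B)$ that can be violated together with $B$. The variables may have arbitrary finite distributions, and $\mu$ denotes their product conditioned on all constraints.

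\begin{theorem}\label{thm:main}
Suppose every constraint $B$ of an atomic CSP satisfies
\begin{equation}\label{eq:main}
\sum_{C\in N(B)}\min\bigl\{\,p\Delta_+,\ k\cdot\pi(C\setminus B)\,\bigr\}\le\frac1{800}.
\end{equation}
Then a solution distributed exactly as $\mu$ can be sampled in expected time $\poly(k,Q,\Delta)\cdot n$.
\end{theorem}

The left side of \eqref{eq:main} is at most $p\Delta^2$. So the theorem covers the whole regime of the main theorem of \cite{HSW21}, and it removes the factor $\log n$. It also applies well beyond $p\Delta^2\lesssim1$, since a neighbor that agrees little with $B$ costs close to $kp$. No assumption is made on individual overlaps. Theorem~\ref{thm:main} follows from a more flexible statement, Theorem~\ref{thm:technical}, as do the next two results.

\begin{theorem}\label{thm:general}
Consider a CSP in which each constraint is given by a list of at most $N$ forbidden configurations. If $p\Delta\Delta_+\le1/400$, then $\mu$ can be sampled exactly in expected time $\poly(k,Q,N,\Delta)\cdot n$.
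\end{theorem}

The condition does not involve $N$. Up to constants, its two ends $\Delta_+=1$ and $\Delta_+=\Delta$ are the conditions of \cite{GJL19} and \cite{LWYZZ26}.

For atomic CSPs the product $\Delta\Delta_+$ can be broken up. Let $\Delta_s$ be the maximum number of constraints that share at least $s$ literals with a given one.

\begin{theorem}\label{thm:literal}
An atomic CSP with
\[
p\,(k\Delta+\Delta_+\Delta_1)\le1/400
\]
has a perfect sampler with expected time $\poly(k,Q,\Delta)\cdot n$. More generally, if every literal has probability at least $1/\kappa$, it suffices that $p\,(k\kappa^{s-1}\Delta+\Delta_+\Delta_s)\le1/400$ for some integer $s\ge1$.
\end{theorem}

In particular, when $\Delta_1\le\sqrt\Delta$, sampling is possible within a factor $O(k)$ of the local lemma condition for existence. Neither term in the first condition can be dropped (Remark~\ref{rmk:tight}).

For example, take uniform variables on $Q$ values and constraints on exactly $k$ variables, with each literal in at most $d$ constraints. Independent transversals and correspondence colorings of hypergraphs have this form. Theorem~\ref{thm:literal} needs $k^2d(Q+d)\lesssim Q^k$, while $p\Delta^2\lesssim1$ reads $k^2d^2Q^2\lesssim Q^k$. The admissible $d$ grows by a factor of order $Q$.

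\begin{itemize}
\item \textbf{Updates and Counting.} The sampler maintains a perfect sample under insertions and deletions of constraints (Proposition~\ref{prop:updates}). Its subroutines also give approximate counting under the same conditions (Corollary~\ref{cor:count}).
\item \textbf{Limitations.} When $\Delta_+$ is comparable to $\Delta$ and most neighbors agree heavily, our constant is worse than that of \cite{LWYZZ26}. We also need the forbidden configurations explicitly, while they need only an evaluation oracle. We do not know whether $p(\Delta+\Delta_+^2)\lesssim1$ suffices for all CSPs.
\end{itemize}

\subsection{Proof Overview}

As in \cite{WY24,LWYZZ26}, we insert the constraints one at a time. To insert $A$ into a set $\Sc$, we must understand the event that $A$ is violated while $\Sc$ is satisfied. The $2$-tree expansion of \cite{LWYZZ26} groups $A$ with its neighbors, which we call \emph{guards}. It then removes every constraint that touches a guard, by inclusion--exclusion. About $\Delta^2$ constraints are removed per step, which is the source of the condition $p\Delta^2\lesssim1$. A neighbor that cannot be violated together with $A$ need not be a guard. This easy observation leads to $\Delta\Delta_+$. Going further requires leaving most constraints that touch guards in place.

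\paragraph*{The Scan Expansion.}
We remove only the constraints that agree heavily with a guard. We then scan the variables cyclically, and move the guards to an independent copy of each variable in turn. This produces a correction term only if a remaining constraint on that variable is violated \emph{and} the variable matters to the guards. The violated constraint brings its own guards, and the scan goes on. The scan and the placement of constraints in time are modeled on the extended constraints of \cite{HSW21}.

\paragraph*{Proof of Convergence.}
A term with $\ell$ steps is a discrete derivative of a CNF formula of order up to $\ell$. There are too many terms for a union bound, but only the \emph{first} guard that could be violated needs to be examined. So each step can be named as a neighbor of a single guard $B$, at cost about $k\pi(C\setminus B)$. This adapts Razborov's proof \cite{Raz95} of H\aa stad's switching lemma \cite{Has86}. Switching lemmas are a known way to bound higher-order coefficients of CNF formulas; see \cite{Tal17}.

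\paragraph*{From the Expansion to a Sampler.}
The expansion holds pointwise, so it defines a flow from its negative terms to its positive terms, and we follow this flow. Transport between terms of opposite sign, with recursive deletions and insertions, comes from \cite{LWYZZ26}. Signed flows were used for sampling in \cite{Ach26,JMP26}. A new difficulty is that our intermediate terms are correlated with the remaining constraints. We bound them by expanding their squares.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:expansion} develops the expansion. Section~\ref{sec:sub} builds the subroutines and Section~\ref{sec:alg} the sampler. Section~\ref{sec:app} derives the theorems above.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Constraint Satisfaction Problems.}
The variables are $v_0,\ldots,v_{n-1}$. Variable $v$ has a distribution $\Dc_v$ that is positive on a finite domain $\Omega_v$, and $P=\prod_v\Dc_v$. An assignment $x$ is identified with its set of literals $(v,x(v))$. An atomic constraint $C$ is a nonempty set of literals on distinct variables $\vbl(C)$, and $x$ violates $C$ iff $C\subseteq x$. Put $\pi(L)=\prod_{(v,a)\in L}\Dc_v(a)$ and $p_C=\pi(C)$.

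The set $\Cc$ of all constraints carries a fixed linear order. Let $N_+(B)$ consist of those $C\in N(B)$ that agree with $B$ on all common variables. Then $B\in N_+(B)$ and $\Delta_+=\max_B|N_+(B)|$. Distances refer to the graph that joins constraints sharing a variable.

For $\Sc\subseteq\Cc$, let $\chi_\Sc(x)$ indicate that $x$ satisfies $\Sc$. Put $Z(\Sc)=\E\chi_\Sc$ and $\mu_\Sc=P\chi_\Sc/Z(\Sc)$. We write $\Sc+A$ for $\Sc\cup\{A\}$.

\paragraph*{Heavy Lists.}
Throughout, $\eps=1/400$. Besides the CSP, the algorithm receives a set $H(B)\subseteq N(B)$ for every constraint $B$. Define
\[
\Gamma(B)=N(B)\cup\bigcup_{B'\in N_+(B)}H(B').
\]
This set lies within distance two of $B$ and has size at most $\Delta^2$.

\begin{definition}\label{def:valid}
The lists $H$ are \emph{valid} if for every $B\in\Cc$,
\begin{equation}\label{eq:valid}
\sum_{C\in\Gamma(B)}p_C\le\eps
\qquad\text{and}\qquad
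\sum_{C\in N(B)\setminus H(B)}|C|\cdot\pi(C\setminus B)\le\eps.
\end{equation}
\end{definition}

Sections~\ref{sec:expansion}--\ref{sec:alg} assume valid lists. In particular, the constraints on any one variable have total probability at most $\eps$.

\paragraph*{Lov\'asz Local Lemma.}
We use the following standard form.

\begin{theorem}[\cite{EL75}; see {\cite[Theorem 2.1]{HSS11}}]
Let $y_C\in(0,1)$ satisfy $p_B\le y_B\prod_{C\in N(B)\setminus\{B\}}(1-y_C)$ for all $B$. Then $Z(\Sc+A)\ge(1-y_A)Z(\Sc)>0$ for all $\Sc$ and $A\notin\Sc$.
\end{theorem}

By \eqref{eq:valid} we may take $y_C=2p_C$. Hence for $\Sc'\subseteq\Sc$,
\begin{equation}\label{eq:lll}
Z(\Sc')\le Z(\Sc)\prod_{C\in\Sc\setminus\Sc'}(1-2p_C)^{-1}.
\end{equation}

\paragraph*{Model of Computation.}
Arithmetic and dictionary operations have unit cost, and we can draw exactly from explicitly given finite distributions. A bare $\poly$ means $\poly(k,Q,\Delta)$. The current assignment and the current constraint set are stored in arrays and modified in place.

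\section{The Scan Expansion}\label{sec:expansion}

Fix $\Sc\subseteq\Cc$ and $A\in\Cc\setminus\Sc$.

\subsection{Traces}

Put $v_s=v_{s\bmod n}$ for every integer $s$. A \emph{table} $\eta$ gives a value $\eta(s)\in\Omega_{v_s}$ to each \emph{cell} $s\in\{-n+1,\ldots,L\}$, where $L$ exceeds all times that occur below. We identify $\eta$ with its set of pairs $(s,\eta(s))$. To \emph{write} a set of pairs is to overwrite those entries. We also use $P$ for the law of a table with independent entries $\eta(s)\sim\Dc_{v_s}$, and we extend $\pi$ to sets of pairs.

The \emph{window} at time $t\ge0$ is $(t-n,t]$. It has one cell for each variable, and $\eta_t$ is the assignment read from it. The \emph{footprint} $C^t$ is the set of pairs $(s,a)$ with $s$ in this window and $(v_s,a)\in C$. So $\eta_t$ violates $C$ iff $C^t\subseteq\eta$.

A \emph{node} $\tau$ of length $|\tau|=j$ consists of:
\begin{itemize}
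\item \emph{steps} $(C_i,t_i,\Fc_i)$ for $0\le i\le j$, where $\Fc_i\subseteq N_+(C_i)$ is the set of \emph{guards};
\item a \emph{clock} $t_\tau\ge t_j$ and a \emph{remainder} $\Rc_\tau\subseteq\Sc$;
\item an integer-valued function $G_\tau$ of the table, depending only on cells $\le t_\tau$.
\end{itemize}
We put
\[
\Pc_\tau=\Rc_\tau\cap\bigcup_{i\le j}\Gamma(C_i),\qquad
\Sc_\tau=\Rc_\tau\setminus\Pc_\tau,\qquad
\Sc_{\tau,s}=\{C\in\Sc_\tau: v_s\notin\vbl(C)\}.
\]

\begin{definition}[Children and Traces]\label{def:trace}
A node $\tau$ has two types of children. Each child is specified by a constraint $C$, a time $s$, and a pool $\Qc$.
\begin{itemize}
\item \emph{Clearing.} Here $C\in\Pc_\tau$, $s=t_\tau$, and $\Qc=\Rc_\tau\setminus\{C'\in\Pc_\tau:C'\le C\}$.
\item \emph{Scanning.} Here $t_\tau<s\le t_\tau+n$, $C\in\Sc_\tau$ contains a literal $(v_s,a)$, and $\Qc=\Sc_\tau\setminus\{C'\le C:v_s\in\vbl(C')\}$.
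\end{itemize}
The child $\tau'$ appends the step $(C,s,\Fc)$ with $\Fc=\Qc\cap N_+(C)$. It has clock $s$ and remainder $\Qc\setminus N(C)$. With $h(x)=\one[C\subseteq x]\chi_\Fc(x)$, its function is
\[
G_{\tau'}(\eta)=\begin{cases}
-G_\tau(\eta)\,h(\eta_s)&\text{(clearing)},\\
\bigl(G_\tau(\eta)-G_\tau(\eta\text{ with }(s-n,a)\text{ written})\bigr)\,h(\eta_s)&\text{(scanning)}.
\end{cases}
\]
The \emph{root} has the single step $(A,0,\Sc\cap N_+(A))$, clock $0$, remainder $\Sc\setminus N(A)$, and function $\one[A\subseteq\eta_0]\chi_{\Fc_0}(\eta_0)$. A \emph{trace} is the root or one of its descendants.
\end{definition}

Remainders shrink strictly, so every node has finitely many descendants. By induction, every trace satisfies
\begin{equation}\label{eq:removed}
\Sc\setminus\Sc_\tau\subseteq\bigcup_{i\le|\tau|}\Gamma(C_i).
\end{equation}

Now take an assignment $x$ and a table $\omega$. For $t_\tau\le s\le t_\tau+n$, let $G^s_\tau(x,\omega)$ be the value of $G_\tau$ on the table that has $\omega(r)$ in each cell $r\le s-n$ and $x(v_r)$ in each later cell $r$. Define
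\[
f_\tau=G_\tau^{t_\tau}\,\chi_{\Rc_\tau}(x),\qquad
e_\tau=G_\tau(\omega)\,\chi_{\Sc_\tau}(x),\qquad
a_{\tau,s}=(G_\tau^{s-1}-G_\tau^s)\,\chi_{\Sc_{\tau,s}}(x),
\]
where the last is for $t_\tau<s\le t_\tau+n$. The \emph{$s$-swap} exchanges $x(v_s)$ and $\omega(s-n)$. It preserves $P(x)P(\omega)$. Expectations are over independent $x,\omega\sim P$.

\begin{lemma}\label{lem:identity}
For every node $\tau$ and all $x,\omega$,
\begin{equation}\label{eq:identity}
f_\tau=e_\tau+\sum_{s=t_\tau+1}^{t_\tau+n}a_{\tau,s}+\sum_{\text{children }\tau'}f_{\tau'},
\end{equation}
and $a_{\tau,s}$ changes sign under the $s$-swap. Consequently
\begin{equation}\label{eq:expansion}
\E f_\tau=\sum_\sigma\E[G_\sigma]\,Z(\Sc_\sigma),
\end{equation}
where $\sigma$ ranges over $\tau$ and its descendants. Moreover $f_{\rm root}=\chi_\Sc-\chi_{\Sc+A}$.
\end{lemma}
\begin{proof}
For $\Ec\subseteq\Uc\subseteq\Cc$, removing the members of $\Ec$ in order gives
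\begin{equation}\label{eq:tele}
\chi_\Uc=\chi_{\Uc\setminus\Ec}-\sum_{C\in\Ec}\one[C\subseteq x]\,\chi_{\Uc\setminus\{C'\in\Ec:C'\le C\}}.
\end{equation}
An assignment that violates $C$ satisfies every constraint of $N(C)\setminus N_+(C)$. So in the notation of Definition~\ref{def:trace}, $\one[C\subseteq x]\chi_\Qc=h\chi_{\Rc_{\tau'}}$. The same observation gives the formula for $f_{\rm root}$.

Write $t=t_\tau$. Equation \eqref{eq:tele} with $(\Uc,\Ec)=(\Rc_\tau,\Pc_\tau)$ shows that $f_\tau$ equals $G^t_\tau\chi_{\Sc_\tau}$ plus the sum of $f_{\tau'}$ over the clearing children. Since $G_\tau^{t+n}=G_\tau(\omega)$,
\[
G^t_\tau\chi_{\Sc_\tau}=e_\tau+\sum_{s=t+1}^{t+n}(G_\tau^{s-1}-G_\tau^s)\chi_{\Sc_\tau}.
\]
In the $s$-th summand, apply \eqref{eq:tele} with $\Uc=\Sc_\tau$ and $\Ec=\Sc_\tau\setminus\Sc_{\tau,s}$. The first term gives $a_{\tau,s}$. A scanning child at time $s$ has $G^s_{\tau'}=(G^s_\tau-G^{s-1}_\tau)h(x)$, because $h(x)\ne0$ forces $x(v_s)=a$. So the other terms are the $f_{\tau'}$ of these children. This proves \eqref{eq:identity}.

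The $s$-swap exchanges $G_\tau^{s-1}$ and $G_\tau^s$, since $G_\tau$ reads no cell $\ge s$. It fixes $\chi_{\Sc_{\tau,s}}$. So $a_{\tau,s}$ changes sign and has mean zero. Taking expectations in \eqref{eq:identity} and iterating gives \eqref{eq:expansion}.
\end{proof}

\subsection{A Switching Lemma}

We need to bound both traces and their squares, so we work with a class that contains both.

Consider a sequence $\sigma$ of steps $(C_m,t_m,\Fc_m)$, $0\le m\le\ell$, with $C_0=A$, $0=t_0\le\dots\le t_\ell$, and $\Fc_m\subseteq N_+(C_m)$. Call step $m\ge1$ \emph{clearing} if $t_m=t_{m-1}$ and \emph{scanning} otherwise. Each scanning step is labeled \emph{single} or \emph{double}.

\begin{definition}\label{def:admissible}
A prefix-closed family of such sequences is \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item In each sequence the sets $\vbl(C_m)$ are pairwise disjoint, and $v_{t_m}\in\vbl(C_m)$ for every scanning step.
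\item For $i<\ell$ let $L_i=\{C_m:m>i\}\cap\bigcup_{i'\le i}\Gamma(C_{i'})$. If $L_i=\emptyset$, step $i+1$ is scanning. Otherwise it is clearing and $C_{i+1}=\min L_i$.
\item Within the family, $(C_i,t_i)_{i\le m}$ determines $\Fc_m$ and the label of step $m$.
\end{enumerate}
\end{definition}

By (A2), if $m>i$ and $C_m\in\Gamma(C_i)$, then steps $i+1,\ldots,m$ are all clearing, and so $t_m=t_i$.

The traces, with every scanning step single, form an admissible family. For (A1), note that the remainder after a step avoids $N(C_m)$. For (A2), a scanning step and all later steps use constraints from the set $\Sc_\tau$ of its parent, while a clearing step discards all smaller members of $\Pc_\tau$. Condition (A3) is clear.

The \emph{toggle} of a scanning step $m$ is the pair $(t_m-n,a)$, where $(v_{t_m},a)\in C_m$. The \emph{reach} $W_m$ of a step is its footprint $C_m^{t_m}$, together with its toggle if it has one. By (A1), different reaches occupy disjoint cells.

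Each step has a \emph{setting} $b_m\in\{0,1\}^2$ with a sign. The allowed settings are:
\begin{itemize}
\item $00$, with sign $+$, for step $0$ and for clearing steps;
\item $00$ and $11$, with signs $+$ and $-$, for single steps;
\item all four strings $b'b''$, with sign $(-1)^{b'+b''}$, for double steps.
\end{itemize}
In \emph{layer} $r\in\{1,2\}$, a step writes its footprint, and it writes its toggle iff bit $r$ of its setting is $1$. Let $\eta^{b,r}$ be $\eta$ after all writes in layer $r$, and let $\sgn(b)$ be the product of the signs. Define
\[
\Psi_\sigma(\eta)=\sum_b\sgn(b)\cdot\one\bigl[B^{t_i}\not\subseteq\eta^{b,r}\text{ for all }i,\ B\in\Fc_i,\ r\in\{1,2\}\bigr].
\]

\begin{proposition}[Switching Lemma]\label{prop:switch}
For every admissible family and every $\ell\ge0$,
\[
\sum_{|\sigma|=\ell}\ \Bigl(\prod_{m=1}^\ell p_{C_m}\Bigr)\,\E|\Psi_\sigma|\le2\cdot10^{-\ell}.
\]
\end{proposition}

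The proof compares two procedures. The first is a decision tree over the settings. It keeps a set $K$ of \emph{known} steps, and $\eta^K_r$ denotes $\eta$ after the layer-$r$ writes of the known steps. To \emph{reveal} a step is to add it to $K$.

\begin{algo}[$\proc{Explore}(\sigma,b,\eta)$]
Start with $K=\{0\}$. For $i=0,\ldots,\ell$:
\begin{enumerate}
\item If $i\notin K$, \emph{abort}.
\item Reveal every unknown step $m$ with $C_m\in\Gamma(C_i)$.
\item Go through $B\in\Fc_i$ and $r\in\{1,2\}$ in order. Call the guard \emph{alive} if $B^{t_i}\subseteq\eta^K_r\cup\bigcup_{m\notin K}W_m$. If it is alive, reveal every unknown step whose reach shares a cell with $B^{t_i}$, and then \emph{reject} if $B^{t_i}\subseteq\eta^K_r$.
\end{enumerate}
If the loop finishes, call $(\sigma,b,\eta)$ \emph{good}.
\end{algo}

\begin{lemma}\label{lem:good}
$\Psi_\sigma(\eta)$ is the sum of $\sgn(b)$ over those $b$ for which $(\sigma,b,\eta)$ is good. For a good triple, the number $g$ of times that \proc{Explore} finds an alive guard is at most $\ell$.
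\end{lemma}
\begin{proof}
Let $b'$ agree with $b$ on the currently known steps. A guard that is not alive is not contained in $\eta^{b',r}$. After an alive guard has revealed its steps, $\eta^{b',r}$ and $\eta^K_r$ agree on its cells. Hence a good $b$ contributes $\sgn(b)$ to $\Psi_\sigma(\eta)$, and a rejected $b$ contributes $0$.

Suppose the run aborts at $i$. Then step $i$ is scanning, since by (A2) a clearing step is revealed in Line 2 of an earlier round if not before. Changing $b_i$ does not change the run. It does not change the indicator in $\Psi_\sigma$ either: the guards of earlier steps have all been passed, and the guards of steps $\ge i$ do not read cell $t_i-n$. The signs of the settings of step $i$ sum to zero, so the aborted runs cancel.

Finally, an alive guard that reveals no step is contained in $\eta^K_r$ and causes rejection. So $g\le\ell$.
\end{proof}

The second procedure guesses a good triple without knowing $\sigma$. A \emph{token} $\theta$ consists of a constraint $C$, a footprint $C^t$, and a tag, which is either ``clearing'' or a string in $\{0,1\}^2$. In the latter case the token is \emph{scanning}, and we require $v_t\in\vbl(C)$, so that $t$ is the last cell of the footprint. A token determines a reach $W(\theta)$ and the writes in both layers. Each step of $\sigma$ with its setting has a token. There are two kinds of weighted \emph{menus} of tokens.
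\begin{itemize}
\item The menu of step $i$ contains the clearing token with footprint $C^{t_i}$ for each $C\in\Gamma(C_i)$. Its weight is $w=p_C$.
\item The menu of a guard $B^{t_i}$ contains tokens for each $C\in N(B)\setminus H(B)$ whose reach shares a cell with $B^{t_i}$. These are the clearing tokens with $t_i\le t<t_i+n$ and the scanning tokens with $t_i<t\le t_i+n$. The weight is $w=p_C/\pi(W(\theta)\cap B^{t_i})$.
\end{itemize}
In a guard menu, each $C$ has at most $|C|$ clearing tokens and $4|C|$ scanning tokens. The pairs in $W(\theta)\cap B^{t_i}$ correspond to distinct literals of $B\cap C$, so $w\le\pi(C\setminus B)$. By \eqref{eq:valid}, every menu has total weight at most $5\eps=1/80$.

To \emph{open} a menu, repeat the following: close it with probability $1/2$, pick each token with probability $40w$, and fail with the remaining probability.

\begin{algo}[$\proc{Guess}(\ell)$]
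Draw a table $\zeta\sim P$ and hold the token of step $0$. Let $\zeta^K_r$ denote $\zeta$ after the layer-$r$ writes of all tokens held. For $i=0,\ldots,\ell$:
\begin{enumerate}
\item If $i\ge1$, choose step $i$ among the tokens not yet assigned to a step. If some have their constraint in $\bigcup_{i'<i}\Gamma(C_{i'})$, take the least such constraint and set $t_i=t_{i-1}$. Otherwise take the scanning token of earliest time. Obtain $\Fc_i$ from (A3).
\item Open the menu of step $i$.
\item Go through $B\in\Fc_i$ and $r\in\{1,2\}$ in order. If $B^{t_i}\subseteq\zeta^K_r$, open the menu of $B^{t_i}$. For each token $\theta$ picked, resample $\zeta$ on the cells of $W(\theta)\cap B^{t_i}$.
\end{enumerate}
Output the steps, the settings given by the tags, and $\zeta$. Fail as soon as an instruction cannot be carried out, two tokens share a variable, more than $\ell$ tokens are picked, or the steps leave the family.
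\end{algo}

\begin{lemma}\label{lem:guess}
Every good triple $(\sigma,b,\eta)$ of length $\ell$ is output by a \emph{canonical} run of $\proc{Guess}(\ell)$, whose probability is
\[
P(\eta)\cdot2^{-(\ell+1+g)}\cdot40^\ell\prod_{m=1}^\ell p_{C_m}.
\]
\end{lemma}
\begin{proof}
If \proc{Explore} reveals step $m$ through a guard $B^{t_i}$, put $U_m=W_m\cap B^{t_i}$. Otherwise put $U_m=\emptyset$. In the canonical run, the initial table is $\eta$ with all $U_m$ written. Each menu yields, in increasing order of constraints, the tokens that \proc{Explore} reveals at that point. Each resampling restores the entries of $\eta$.

We check by induction that the two procedures stay in step, and that $\zeta$ is always $\eta$ with $U_m$ written for the unknown steps $m$.

In Line 1, step $i$ is known because the triple is good. All members of $L_{i-1}$ have been revealed, and scanning times increase strictly. So (A2) shows that step $i$ is chosen correctly. In Line 2, the revealed steps are clearing steps at time $t_i$, so their tokens are in the menu.

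For Line 3 we claim that $B^{t_i}\subseteq\zeta^K_r$ iff the guard is alive. One direction holds because $\zeta^K_r\subseteq\eta^K_r\cup\bigcup_{m\notin K}W_m$. Conversely, let the guard be alive and let $(s,a)\in B^{t_i}$. There are three cases.
\begin{itemize}
\item No unknown reach contains cell $s$. Then $\zeta^K_r(s)=\eta^K_r(s)=a$.
\item $(s,a)\in W_m$ for an unknown $m$. This guard reveals $m$, so $(s,a)\in U_m$ and $\zeta^K_r(s)=a$.
\item An unknown $W_m$ has a different value at $s$. This guard reveals $m$, so $U_m$ avoids cell $s$. Then $\zeta^K_r(s)=\eta^K_r(s)$, which equals $a$ because the guard is alive.
\end{itemize}
A step $m$ revealed by this guard has $m>i$ and $C_m\in N(B)$. Also $C_m\notin H(B)$, since $H(B)\subseteq\Gamma(C_i)$ and $m$ was still unknown after Line 2. Its time is in the stated range because its reach meets the window at $t_i$. So its token is in the menu.

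It remains to compute the probability. The initial table and the resamplings contribute $P(\eta)\prod_m\pi(U_m)$. The picks contribute $\prod_m40p_{C_m}/\pi(U_m)$. Exactly $\ell+1+g$ menus are closed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Different good triples have different canonical runs, so the probabilities in Lemma~\ref{lem:guess} sum to at most $1$. By Lemma~\ref{lem:good}, $g\le\ell$ and $|\Psi_\sigma(\eta)|$ is at most the number of good $b$. Hence the sum in the statement is at most $2^{2\ell+1}40^{-\ell}$.
\end{proof}

\subsection{Mass Bounds}

For a trace $\sigma$, induction on Definition~\ref{def:trace} gives
\begin{equation}\label{eq:closed}
G_\sigma(\eta)=\pm\,\one\bigl[C_m^{t_m}\subseteq\eta\text{ for all }m\bigr]\cdot\Psi_\sigma(\eta),
\end{equation}
with a sign that depends only on $\sigma$. Indeed, a clearing step multiplies by a new factor. A scanning step does the same after taking the difference between not writing and writing its toggle. The toggle lies in no footprint, and the new guards do not read it.

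The function $\Psi_\sigma$ ignores the original entries in the footprints. Therefore
\begin{equation}\label{eq:mean}
\E|G_\sigma|=\prod_{m=0}^{|\sigma|}p_{C_m}\cdot\E|\Psi_\sigma|.
\end{equation}

\begin{proposition}\label{prop:mass}
For every $j\ge0$, with sums over the traces of length $j$,
\begin{enumerate}[label=(\arabic*)]
\item $\sum_\tau\E|G_\tau|\cdot Z(\Sc_\tau)\le3\cdot8^{-j}p_AZ(\Sc)$;
\item $\sum_\tau\max_{t_\tau\le s\le t_\tau+n}\E\bigl[|G^s_\tau|\,\chi_{\Sc_{\tau,s}}(x)\bigr]\le4\cdot8^{-j}p_AZ(\Sc)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:removed}, \eqref{eq:valid}, and \eqref{eq:lll}, $Z(\Sc_\tau)\le(1-2\eps)^{-(j+1)}Z(\Sc)$. Item (1) follows from \eqref{eq:mean} and Proposition~\ref{prop:switch}.

For Item (2), fix a maximizing $s=s(\tau)$ for each trace $\tau$ of length $j$. Let $\hat\tau$ be the node with the steps of $\tau$, clock $s$, remainder $\Sc_{\tau,s}$, and function $G_\tau^2$. Since $G_\tau$ is integer-valued, $|G_\tau|\le G_\tau^2$. So by \eqref{eq:expansion},
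\begin{equation}\label{eq:square}
\E\bigl[|G^s_\tau|\chi_{\Sc_{\tau,s}}\bigr]\le\E f_{\hat\tau}\le\sum_\sigma\E|G_\sigma|\cdot Z(\Sc_\sigma),
\end{equation}
where $\sigma$ ranges over $\hat\tau$ and its descendants.

Collect all these $\sigma$, for all $\tau$, together with their prefixes. Label a scanning step double if its index is at most $j$, and single otherwise. This family is admissible for the same reasons as the traces. Here we use that $\Pc_{\hat\tau}=\emptyset$, so step $j+1$ is scanning, and that $s(\tau)$ is determined by the first $j$ steps.

Formula \eqref{eq:closed} also holds for these $\sigma$. Squaring $G_\tau$ gives a sum over two independent choices of toggles, one per layer. Each later scanning step writes its toggle in both layers or in neither. The guards of later steps read no toggle of the first $j$ steps, so they see the same values in both layers. Hence \eqref{eq:mean} holds too.

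If $|\sigma|=\ell$, then $\Sc\setminus\Sc_\sigma$ is covered by $\ell+1$ sets $\Gamma(C_i)$ and the constraints on $v_{s(\tau)}$. So $Z(\Sc_\sigma)\le(1-2\eps)^{-(\ell+2)}Z(\Sc)$. Summing \eqref{eq:square} over $\tau$ and applying Proposition~\ref{prop:switch} gives the bound
\[
p_AZ(\Sc)\sum_{\ell\ge j}2\cdot10^{-\ell}(1-2\eps)^{-(\ell+2)}\le4\cdot8^{-j}p_AZ(\Sc).\qedhere
\]
\end{proof}

\section{Useful Subroutines}\label{sec:sub}

A \emph{term} for $(\Sc,A)$ is a pair $\xi=(\tau,\omega)$ of a trace and a table with $G_\tau(\omega)\ne0$. It is \emph{positive} or \emph{negative} according to the sign of $G_\tau(\omega)$. Put $\Sc_\xi=\Sc_\tau$ and $w_\xi=P(\omega)|G_\tau(\omega)|$. Let $W_+$ and $W_-$ be the sums of $w_\xi Z(\Sc_\xi)$ over the positive and the negative terms. Lemma~\ref{lem:identity} at the root says that
\begin{equation}\label{eq:Y}
Y:=Z(\Sc)+W_-=Z(\Sc+A)+W_+.
\end{equation}
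Let $\lambda_C=4p_C\le1/100$. Proposition~\ref{prop:mass}(1) gives $W_++W_-\le\lambda_AZ(\Sc)$. Together with \eqref{eq:lll}, this shows
\begin{equation}\label{eq:rounds}
Z(\Sc)\le Y\le2Z(\Sc+A).
\end{equation}
In the implementation, an entry of a random table is drawn only when it is first read.

\subsection{A \textsf{Propose} Subroutine}

For a trace $\tau$ of length $\ell$, put $M_\tau=\prod_{C\in\Sc\setminus\Sc_\tau}(1-\lambda_C)^{-1}$. By \eqref{eq:removed}, $M_\tau\le0.99^{-(\ell+1)}$.

\begin{algo}[$\proc{Propose}(\Sc,A)$]
Choose $\ell\ge0$ with probability $7\cdot8^{-(\ell+1)}$ and run $\proc{Guess}(\ell)$ on the family of traces. Return nothing unless this was the canonical run of a good triple $(\tau,b,\eta)$. Let $q$ be the number of $b'$ for which $(\tau,b',\eta)$ is good. With probability
\[
\frac{|\Psi_\tau(\eta)|}{q}\cdot\frac{8^{\ell+1}\,2^{\ell+1+g}\,M_\tau}{28\cdot40^\ell},
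\]
write all footprints of $\tau$ on $\eta$ to obtain $\omega$, and return $(\tau,\omega)$. Otherwise return nothing.
\end{algo}

\begin{proposition}\label{prop:propose}
\proc{Propose} returns each term $\xi=(\tau,\omega)$ with probability $w_\xi M_\tau/\lambda_A$. Its expected running time is $\poly$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:good}, the acceptance probability is at most $\frac47\cdot0.8^\ell M_\tau<1$. By Lemma~\ref{lem:guess}, summed over the good $b$, the pair $(\tau,\eta)$ is accepted with probability
\[
P(\eta)\,|\Psi_\tau(\eta)|\,\frac{M_\tau}4\prod_{m=1}^\ell p_{C_m}.
\]
The tables $\eta$ that lead to a given $\omega$ have total probability $P(\omega)/\prod_{m=0}^\ell p_{C_m}$. They all have $|\Psi_\tau(\eta)|=|G_\tau(\omega)|$ by \eqref{eq:closed}. This gives the formula.

Given $\ell$, \proc{Guess} takes time $\poly(\ell,k,Q,\Delta)$. At most $2^\ell$ runs of \proc{Explore} decide whether the run was canonical and compute $g$, $q$, and $\Psi_\tau(\eta)$. The expectation over $\ell$ is $\poly$.
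\end{proof}

\subsection{The \textsf{Draw}, \textsf{Coin}, and \textsf{Select} Subroutines}

These subroutines realize ratios of partition functions as probabilities. They use races between two coins, a standard Bernoulli factory device \cite{GLR17}. None of them reads the current assignment. We write $\lambda=\lambda_A$.

\begin{algo}[$\proc{Draw}(\Sc,A)$]
Run $\proc{Propose}(\Sc,A)$. If it returns $\xi$, list $\Sc\setminus\Sc_\xi$ as $B_1,B_2,\ldots$ and run $\proc{Coin}(\Sc_\xi\cup\{B_1,\ldots,B_{i-1}\},B_i)$ for every $i$. Return $\xi$ if all these coins give $1$. In every other case return nothing.
\end{algo}

\begin{algo}[$\proc{Coin}(\Sc,A)$]
Repeat the following. With probability $\frac{1-\lambda}{1+\lambda}$ return $1$. Otherwise run $\proc{Draw}(\Sc,A)$. If it gives a negative term, return $0$. If it gives nothing, return $0$ with probability $1/2$.
\end{algo}

\begin{algo}[$\proc{Select}^-(\Sc,A)$]
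Repeat the following. With probability $\frac1{1+\lambda}$ return $\bot$. Otherwise run $\proc{Draw}(\Sc,A)$, and return its output if that is a negative term.
\end{algo}

\begin{algo}[$\proc{Select}^+(\Sc,A)$]
Repeat the following. With probability $1-\lambda$ return $\bot$. Otherwise run $\proc{Draw}(\Sc,A)$ and $\proc{Coin}(\Sc,A)$. Return the output of \proc{Draw} if it is a positive term and the coin gives $1$.
\end{algo}

\begin{proposition}\label{prop:coins}
The following hold.
\begin{enumerate}[label=(\arabic*)]
\item \proc{Draw} returns each term $\xi$ with probability $w_\xi Z(\Sc_\xi)/(\lambda Z(\Sc))$.
\item \proc{Coin} returns $1$ with probability $(1-\lambda)Z(\Sc)/Z(\Sc+A)$.
\item $\proc{Select}^-$ returns each negative $\xi$, and $\proc{Select}^+$ returns each positive $\xi$, with probability $w_\xi Z(\Sc_\xi)/Y$. Otherwise they return $\bot$.
\item \proc{Draw} takes expected time $\poly$. The others take expected time $O(1)+p_A\cdot\poly$.
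\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $|\Sc|$. The coins inside \proc{Draw} concern proper subsets of $\Sc$. Their success probabilities telescope to $M_\tau^{-1}Z(\Sc_\xi)/Z(\Sc)$. So Item (1) follows from Proposition~\ref{prop:propose}.

Let $u=1-Z(\Sc+A)/Z(\Sc)$, which equals $(W_+-W_-)/Z(\Sc)$ by \eqref{eq:Y}. A call to \proc{Draw} makes \proc{Coin} return $0$ with probability $\frac12-\frac u{2\lambda}$. So in each round the odds of $1$ against $0$ are $(1-\lambda):(\lambda-u)$. This gives Item (2).

In a round of $\proc{Select}^-$, the odds of $\bot$ against $\xi$ are $Z(\Sc):w_\xi Z(\Sc_\xi)$. In $\proc{Select}^+$ they are $Z(\Sc+A):w_\xi Z(\Sc_\xi)$. Item (3) follows from \eqref{eq:Y}.

For Item (4), \proc{Coin} makes at most $2\lambda/(1-\lambda)\le9p_A$ calls to \proc{Draw} in expectation. Suppose \proc{Draw} takes expected time at most $T\ge1$ on smaller sets. If \proc{Propose} chooses length $\ell$, there are at most $(\ell+1)\Delta^2$ constraints $B_i$, of total probability at most $(\ell+1)\eps$. Since $\E[\ell+1]=8/7$, the expected time of $\proc{Draw}(\Sc,A)$ is at most $\poly+\frac{72}7\eps T$. This is at most $T$ for a suitable $T=\poly$. Finally, each \proc{Select} makes $O(p_A)$ calls in expectation.
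\end{proof}

\subsection{A \textsf{Route} Subroutine}

Define two probability distributions on pairs $(\xi,x)$, where $\xi$ is a term or $\bot$:
\begin{align*}
\nu^-(\bot,x)&=P(x)\chi_\Sc(x)/Y,&\nu^-(\xi,x)&=w_\xi P(x)\chi_{\Sc_\xi}(x)/Y\quad\text{for negative }\xi,\\
\nu^+(\bot,x)&=P(x)\chi_{\Sc+A}(x)/Y,&\nu^+(\xi,x)&=w_\xi P(x)\chi_{\Sc_\xi}(x)/Y\quad\text{for positive }\xi.
\end{align*}
We move between them by a walk on vertices $(\tau,x,\omega)$, where $\tau$ is a trace. The moves from a vertex and their values are as follows.
\begin{center}
\begin{tabular}{ll}
Move & Value\\ \hline
replace $\tau$ by its parent, or stop with output $(\bot,x)$ if $\tau$ is the root & $-f_\tau(x,\omega)$\\
replace $\tau$ by a child $\tau'$ & $f_{\tau'}(x,\omega)$\\
apply the $s$-swap & $a_{\tau,s}(x,\omega)$\\
stop with output $((\tau,\omega),x)$ & $e_\tau(x,\omega)$
\end{tabular}
\end{center}

\begin{algo}[$\proc{Route}^\pm(\Sc,A,\xi,x)$]
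If $\xi=\bot$ and $x$ satisfies $A$, return $(\bot,x)$. If $\xi=\bot$ and $x$ violates $A$, draw $\omega\sim P$ and start at $({\rm root},x,\omega)$. If $\xi=(\tau,\omega)$, start at $(\tau,x,\omega)$. Until the walk stops, choose among the moves whose value has sign $\pm$, with probability proportional to the absolute value.
\end{algo}

\begin{proposition}\label{prop:route}
$\proc{Route}^+$ maps $\nu^-$ to $\nu^+$, and $\proc{Route}^-$ maps $\nu^+$ to $\nu^-$. On these inputs the expected time is $O(k)+p_A\cdot\poly$.
\end{proposition}
\begin{proof}
Multiply the values at $(\tau,x,\omega)$ by $P(x)P(\omega)/Y$. By Lemma~\ref{lem:identity}, they sum to zero at every vertex, and each move between vertices has the opposite value to its reverse. So they form a flow on a finite graph. The flow enters at the root through $f_{\rm root}=\chi_\Sc-\chi_{\Sc+A}$, and at the negative terms. It leaves at the positive terms. These amounts are exactly $\nu^-$ and $\nu^+$, apart from their common part $P\chi_{\Sc+A}/Y$ at $\bot$, which is returned at once. $\proc{Route}^+$ follows this flow, and $\proc{Route}^-$ follows its reverse.

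The next argument is standard; compare \cite[Lemma 1]{Ach26}. Let $\phi(z)$ be the total flow through a vertex $z$. By induction on $i$, the expected number of visits to $z$ within $i$ moves is at most $\phi(z)$. Indeed, it is at most the external inflow at $z$ plus the flows on the edges into $z$. So the walk stops almost surely, and each exit is used with probability at most its flow. The totals agree, so all these bounds are equalities. This proves the claim on distributions.

Now let $|\tau|=j$. Unless $v_s$ occurs in a step or a guard of $\tau$, we have $G^{s-1}_\tau=G^s_\tau$. Then $a_{\tau,s}$ vanishes, and so does $f_{\tau'}$ for every scanning child at time $s$. Thus at most $(j+1)k\Delta$ values of $s$ matter. Each remaining value has a factor $\chi_\Uc(x)$, where $\Uc$ contains all constraints of $\Sc$ at distance more than $3$ from the steps of $\tau$. At a visited vertex some value is nonzero, so $x$ satisfies all these distant constraints and they need not be tested. By \eqref{eq:closed}, a visit therefore costs $2^j\poly(j,k,Q,\Delta)$.

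Let $X_j$ be the left side of Proposition~\ref{prop:mass}(2). Since $\Sc_{\tau,s}\subseteq\Sc_\tau\subseteq\Rc_\tau$, the sums of $\E|f_\tau|$ and of $\E|e_\tau|$ over $|\tau|=j$ are each at most $X_j$. The $s$-swap gives $\E|a_{\tau,s}|\le2\E[|G_\tau^s|\chi_{\Sc_{\tau,s}}]$. So the expected number of visits to vertices of length $j$ is at most
\[
\bigl((2+2(j+1)k\Delta)X_j+X_{j+1}\bigr)/Y=O\bigl((j+1)k\Delta\cdot8^{-j}p_A\bigr).
\]
Multiplying by the cost of a visit and summing over $j$ gives $p_A\cdot\poly$. The initial test of $A$ costs $O(k)$.
\end{proof}

\section{The \textsf{ScanSampling} Algorithm}\label{sec:alg}

\begin{algo}[\proc{ScanSampling}]
Draw $x\sim P$ and set $\Sc=\emptyset$. For each $A\in\Cc$ in turn, set $x\gets\proc{Insert}(\Sc,A,x)$ and $\Sc\gets\Sc+A$. Return $x$.
\end{algo}

\begin{theorem}\label{thm:technical}
Given an atomic CSP with valid lists (Definition~\ref{def:valid}), the following holds for \proc{ScanSampling}.
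\begin{itemize}
\item \textsc{Correctness.} It halts almost surely, and its output has distribution $\mu_\Cc$.
\item \textsc{Efficiency.} Its expected running time is $\poly(k,Q,\Delta)\cdot n$.
\end{itemize}
\end{theorem}

\subsection{The \textsf{Insert} and \textsf{Delete} Subroutines}

To \emph{descend} to $\Sc'\subseteq\Sc$ is to apply \proc{Delete} to the current assignment for the constraints of $\Sc\setminus\Sc'$, one at a time. To \emph{ascend} from $\Sc'$ is to put them back with \proc{Insert}. The first argument of each such call is a proper subset of $\Sc$.

\begin{algo}[$\proc{Insert}(\Sc,A,x)$]
Repeat the following round.
\begin{enumerate}
\item Set $\xi\gets\proc{Select}^-(\Sc,A)$. If $\xi\ne\bot$, descend to $\Sc_\xi$.
\item Set $(\xi',x)\gets\proc{Route}^+(\Sc,A,\xi,x)$.
\item If $\xi'=\bot$, return $x$. Otherwise ascend from $\Sc_{\xi'}$.
\end{enumerate}
\end{algo}

\begin{algo}[$\proc{Delete}(\Sc,A,x)$]\leavevmode
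\begin{enumerate}
\item Set $\xi\gets\proc{Select}^+(\Sc,A)$. If $\xi=\bot$, return $x$.
\item Set $x\gets\proc{Delete}(\Sc,A,x)$.
\item Descend to $\Sc_\xi$ and set $(\xi',x)\gets\proc{Route}^-(\Sc,A,\xi,x)$.
\item If $\xi'\ne\bot$, ascend from $\Sc_{\xi'}$. Return $x$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:updates}
\proc{Insert} maps $\mu_\Sc$ to $\mu_{\Sc+A}$, and \proc{Delete} maps $\mu_{\Sc+A}$ to $\mu_\Sc$. On these inputs both take expected time at most $T_0+p_AT_1$, where $T_0=O(k)$ and $T_1=\poly$.
\end{proposition}
\begin{proof}
We use induction on $|\Sc|$.

\emph{Correctness of \proc{Insert}.} Suppose a round starts with $x\sim\mu_\Sc$. By Proposition~\ref{prop:coins}(3) and induction, $(\xi,x)\sim\nu^-$ after Line 1. So $(\xi',x)\sim\nu^+$ after Line 2. With probability $Z(\Sc+A)/Y\ge1/2$ we have $\xi'=\bot$, and conditioned on this $x\sim\mu_{\Sc+A}$. Conditioned on any other value of $\xi'$, we have $x\sim\mu_{\Sc_{\xi'}}$. The next round then starts with $x\sim\mu_\Sc$ again.

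\emph{Correctness of \proc{Delete}.} Let $\beta=W_+/Y\le1/2$. The claim is immediate if $\beta=0$. Otherwise let $\mathsf K$ be the kernel that draws $\xi$ from $\proc{Select}^+$ conditioned on $\xi\ne\bot$, and then performs Lines 3 and 4.

Suppose for the moment that Line 2 supplied a sample from $\mu_\Sc$ independent of $\xi$. Counting the branch $\xi=\bot$, the input of $\proc{Route}^-$ would have law $\nu^+$. Its output would have law $\nu^-$, and Line 4 would return $\mu_\Sc$. This proves the identity
\[
\mu_\Sc=(1-\beta)\mu_{\Sc+A}+\beta\,\mu_\Sc\mathsf K.
\]
As $\mu_\Sc$ is positive on every solution of $\Sc$, it also shows that $\mathsf K$ halts almost surely on each such solution and returns one. Iterating the identity gives $\mu_\Sc=(1-\beta)\sum_{i\ge0}\beta^i\mu_{\Sc+A}\mathsf K^i$. The right side is the output law of \proc{Delete}, because the depth of the recursion in Line 2 is geometric and independent of $x$. In particular, Line 2 does supply a sample from $\mu_\Sc$ independent of $\xi$.

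\emph{Efficiency.} By \eqref{eq:rounds}, the expected number of rounds of \proc{Insert} is at most $2$. The same holds for the number of levels of the recursion in Line 2 of \proc{Delete}. Conditioned on being reached, each round or level has the distributions found above. So \proc{Select} and \proc{Route} cost $O(k)+p_A\cdot\poly$ in it.

Given $\xi$ or $\xi'$, every call in a descent or an ascent has the input law required by the induction hypothesis. A term $\xi$ occurs with probability $w_\xi Z(\Sc_\xi)/Y$. If it has length $\ell$, then by \eqref{eq:removed} its calls cost at most $(\ell+1)(\Delta^2T_0+\eps T_1)$. By Proposition~\ref{prop:mass}(1), these calls cost in expectation at most
\[
\sum_{\ell\ge0}3\cdot8^{-\ell}p_A(\ell+1)(\Delta^2T_0+\eps T_1)\le4p_A(\Delta^2T_0+\eps T_1).
\]
The total is at most $O(k)+p_A(\poly+8\Delta^2T_0+8\eps T_1)$. Since $8\eps<1$, the induction closes for suitable $T_0=O(k)$ and $T_1=\poly$.
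\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
The initial assignment has law $\mu_\emptyset$. By Proposition~\ref{prop:updates}, the assignment has law $\mu_\Sc$ after every insertion. Each variable lies in at most $\Delta$ constraints, so $|\Cc|\le\Delta n$. Computing the sets $N$, $N_+$, and $\Gamma$ costs $\poly$ per constraint, and each insertion costs $\poly$ in expectation.
\end{proof}

\section{Applications}\label{sec:app}

It remains to choose the lists. In each case they can be computed in time $\poly$ per constraint.

\subsection{Atomic Constraint Satisfaction Problems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H(B)=\{C\in N(B):p\Delta_+\le k\pi(C\setminus B)\}$. The second inequality in \eqref{eq:valid} is immediate from \eqref{eq:main}. Also \eqref{eq:main} gives $|H(B)|\cdot p\Delta_+\le1/800$. Each summand of \eqref{eq:main} is at least $p_C$, so $\sum_{C\in N(B)}p_C\le1/800$. Therefore
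\[
\sum_{C\in\Gamma(B)}p_C\le\frac1{800}+p\Delta_+\max_{B'}|H(B')|\le\eps,
\]
and Theorem~\ref{thm:technical} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:literal}]
Let $H(B)$ consist of the constraints that share at least $s$ literals with $B$. Then $\sum_{C\in\Gamma(B)}p_C\le p(\Delta+\Delta_+\Delta_s)$. For $C\notin H(B)$ we have $\pi(C\setminus B)=p_C/\pi(B\cap C)\le p\kappa^{s-1}$. So the second sum in \eqref{eq:valid} is at most $pk\kappa^{s-1}\Delta$, and the lists are valid. The case $s=1$ is the first statement.
\end{proof}

\begin{remark}[Tightness]\label{rmk:tight}
Neither term of $p(k\Delta+\Delta_+\Delta_1)$ can be improved by more than a factor $O(k)$.

For the first term, forbid all $Q^k$ configurations of $k$ uniform variables. Then $p\Delta=1$ and $p\Delta_+\Delta_1\le k/Q$, but there is no solution.

For the second term, take the hard-core model with fugacity $3/d$ on graphs of maximum degree $d$. This is an atomic CSP with $k=2$, $p\le9/d^2$, and $\Delta\le2d$. So $pk\Delta\le36/d$ and $p\Delta_+\Delta_1\le36$. Sly and Sun \cite{SS14} show that for $d\ge3$ and fugacity above $(d-1)^{d-1}/(d-2)^d\sim\mathrm e/d$, the partition function has no FPRAS unless $\mathbf{NP}=\mathbf{RP}$. For large $d$, self-reducibility then rules out an efficient sampler.
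\end{remark}

\subsection{General Constraint Satisfaction Problems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Replace each constraint by one atomic constraint per forbidden configuration, and merge duplicates. This preserves $\mu$, and the new degree is at most $N\Delta$. Take $H(b)=N(b)$ for every atom $b$, so that the second sum in \eqref{eq:valid} is empty.

Let $b$ come from the original constraint $B$. Every atom in $N_+(b)$ comes from one of the at most $\Delta_+$ neighbors of $B$ that can be violated together with $B$. So $\Gamma(b)$ comes from at most $\Delta_+\Delta$ original constraints. The atoms of one constraint have total probability at most $p$. Hence $\sum_{c\in\Gamma(b)}p_c\le p\Delta\Delta_+\le\eps$, and Theorem~\ref{thm:technical} applies.
\end{proof}

\subsection{Approximate Counting}

\begin{corollary}\label{cor:count}
Given valid lists and $\delta\in(0,1)$, one can estimate $Z(\Cc)$ within a factor $1\pm\delta$, with probability at least $3/4$, in expected time $\poly(k,Q,\Delta)\cdot n^2/\delta^2$.
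\end{corollary}
\begin{proof}
Write $\Cc=\{A_1,A_2,\ldots\}$, and let $r_i$ be the bias of $\proc{Coin}(\{A_1,\ldots,A_{i-1}\},A_i)$. By Proposition~\ref{prop:coins}, $Z(\Cc)=\prod_i(1-\lambda_{A_i})/r_i$ and $r_i\ge1-\lambda_{A_i}$. Estimate each $r_i$ by the mean of $M$ independent flips. The product of these means is unbiased for $\prod_ir_i$. Since $\sum_ip_{A_i}\le\eps n$, its relative variance is at most
\[
\exp\Bigl(\sum_i\frac{1-r_i}{Mr_i}\Bigr)-1\le\exp(5\eps n/M)-1.
\]
By Chebyshev's inequality, $M=O(n/\delta^2)$ suffices.
\end{proof}

\end{document}
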